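\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Row Sampling for Unbiased Low-Rank Iteration:\\
A Short Proof of Optimal Growth and Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear iteration becomes cheaper when its matrix is replaced, at every step, by an independent unbiased sample of low rank. Liu recently found the smallest mean-square growth factor of such an iteration and determined when some sampling distribution attains it. We give a short proof of both results in full. The lower bound is one application of the Cauchy--Schwarz inequality per eigenvalue, and the obstruction to attainment follows from it by induction on the dimension. All upper bounds come from sampling the rows of a triangular matrix, followed in the borderline case by an elementary correction. The proof also shows that whenever the optimum is attained for a nonzero matrix, it is attained with no more support points than the rank of that matrix.
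\end{abstract}

\section{Introduction}

The cost of the iteration $x_{k+1}=Ax_k$ lies in multiplication by $A\in\mathbb R^{d\times d}$. One way to lower it is to run $x_{k+1}=R_kx_k$ instead, where the $R_k$ are independent copies of a low-rank random matrix $R$ with mean $A$. The iterates remain correct on average, but their second moments depend strongly on how $R$ is drawn.

Take, for instance, $A=\left(\begin{smallmatrix}0.8&\beta\\0&0.4\end{smallmatrix}\right)$, and form $R$ by keeping one random row and dividing it by its probability. If the rows are equally likely and $x_0=e_1$, then $\E\|x_k\|_2^2=1.28^k$. If the probabilities are $0.8$ and $0.2$, proportional to the squared eigenvalues, then both diagonal entries of $R$ have mean square $0.8$. The samples are triangular, so $0.8$ is also the growth factor, whatever the value of $\beta$. This example contains most of the general construction.

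Fix an integer $1\le r\le d$. Call $R$, or its distribution, \emph{admissible} for $A$ if $\E R=A$, $\rank R\le r$ almost surely, and $\E\|R\|_F^2<\infty$. Put
\[
g(R):=\lim_{k\to\infty}\Bigl(\sup_{\|x_0\|_2=1}\E\|x_k\|_2^2\Bigr)^{1/k},
\qquad
q_r(A):=\inf_{R\text{ admissible}}g(R).
\]
What is $q_r(A)$, and when is the infimum a minimum? \citet[Theorems~4.1 and~5.1]{liu2026} answered both questions. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$ with algebraic multiplicity, and write $\rho(A)=\max_i|\lambda_i|$ and $\cE(A)=\sum_i|\lambda_i|^2$. Then $q_r(A)$ equals
\[
q:=\max\bigl\{\rho(A)^2,\ \cE(A)/r\bigr\}.
\]
Let $\nu_0(A)$ be the size of the largest Jordan block at zero, or $0$ if there is none. Let $b(A)$ be the number of nonzero real eigenvalues plus the number of nonreal conjugate pairs, with multiplicity. Then the infimum fails to be attained exactly when $\cE(A)/r\ge\rho(A)^2>0$ and $\nu_0(A)>b(A)+1$.

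We derive both answers from one principle: to achieve growth factor $c$, a sampler must spend $|\lambda_i|^2/c$ of its expected rank on the eigenvalue $\lambda_i$. Cauchy--Schwarz shows that this much is necessary (Lemma~\ref{lem:cost}). Keeping row $i$ of a triangular form of $A$ with at least this probability shows that it is enough (Proposition~\ref{prop:rows}). The only remaining issue arises when these costs use up the whole budget, so that nothing is left for the ones in the Jordan blocks at zero. A single induction shows that chains longer than $b(A)+1$ cost extra rank (Proposition~\ref{prop:strict}). Shorter chains can be inserted for free by elementary row and column operations.

Apart from elementary analysis and linear algebra, we use only Schur triangularization and the real Jordan form. As a by-product, for $A\ne0$, ``finite support'' in the attainment theorem improves to ``at most $\rank A$ support points''. For $r=1$ this is best possible for every $A\neq0$, since an average of $N$ matrices of rank at most one has rank at most $N$.

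\section{Related work}

For a single multiplication, the unbiased rank-$r$ approximation of least Frobenius error was found by \citet{benzing2019}. \citet{barnes2025} simplified it by applying the systematic sampling of \citet{madow1949} to singular components. We use Madow's scheme too. Merging two rank-one matrices into one by a shared random sign is the sign trick of \citet{ollivier2015} and \citet{tallec2017}.

For products of independent random matrices, the link between moment growth and Lyapunov functions is classical; see \citet{ogura2014}. So is the diagonal scaling that suppresses the off-diagonal part of a triangular matrix \citep[Section~5.6]{horn2013}. In Section~\ref{sec:strict} we take a limit of normalized Lyapunov forms and use the invariance of its kernel. This is a standard device in the Perron--Frobenius theory of positive maps; compare \citet{evans1978}.

The two theorems are due to \citet{liu2026}, whose proof is the only earlier one we know. Besides the tools above, we take three ideas from it. The rank enters the lower bound through the projection onto the range of a sample. Ranks are added along a common block triangular form. In the borderline case, rows are selected with probabilities $|\lambda_i|^2/q$, and the zero chains are interleaved with the nonzero blocks and restored by random signs. What is new here is the bound for each eigenvalue separately, the induction that it makes possible, the use of one row sampler in all regimes, and the splitting step with its support bound. Table~\ref{tab:compare} shows what these replace.

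\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{0.2\textwidth}p{0.47\textwidth}p{0.26\textwidth}@{}}
\toprule
Step & \citet{liu2026} & Here\\
\midrule
Lower bound & Schur-complement inequality; minimization of two norms over all metrics & Cauchy--Schwarz\\[3pt]
Upper bound & Feasibility theorem in a fixed metric; singular components of a rescaled Jordan form & Row sampler\\[3pt]
Attainment with spare rank & Separate constructions for $\rho(A)=0$ and for $\rho(A)^2>\cE(A)/r$ & The same sampler\\[3pt]
Borderline case, sufficiency & Outer products with a vector of random signs for each row & The same sampler and identity \eqref{eq:split}\\[3pt]
Borderline case, necessity & Irreducible decomposition; eigenmatrices from Brouwer's theorem; equality case of the rank--moment inequality; merging of zero blocks; pole order of the resolvent & One induction\\
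\bottomrule
\end{tabular}
\end{table}

\section{Growth estimates and row sampling}

\subsection{Three standard tools}

The definition of $g(R)$ applies to any random linear map of a finite-dimensional real Euclidean space. All random maps below have finite second moment. Since all norms are equivalent, $g$ is unchanged by a fixed similarity. It cannot increase when $R$ is restricted to a fixed subspace that is almost surely invariant. The following facts are well known, and Appendix~\ref{app} proves each in a few lines.

\begin{lemma}[Lyapunov form]\label{lem:form}
If $c>g(R)$, there is a positive definite quadratic form $Q$ with $\E Q(Rx)\le c\,Q(x)$ for all $x$.
\end{lemma}

\begin{lemma}[Triangular samples]\label{lem:tri}
If $R$ is block upper triangular for a fixed partition, and each diagonal block satisfies $\E\|R_{jj}x\|_2^2\le c\|x\|_2^2$ for all $x$, then $g(R)\le c$.
\end{lemma}

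\begin{lemma}[Systematic sampling]\label{lem:madow}
Let $p_1,\dots,p_n\in[0,1]$ have an integer sum $m$. There is a random vector $\xi\in\{0,1\}^n$, taking at most $n$ values, with $\E\xi_i=p_i$ and $\sum_i\xi_i=m$.
\end{lemma}

\subsection{Sampling the rows of a triangular form}

Call a real matrix \emph{reduced} if it is block upper triangular and each diagonal block is either a scalar or of the form $\left(\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right)$ with $\beta\ne0$. Number its eigenvalues so that $\lambda_i$ belongs to the diagonal block meeting row $i$. That block multiplies all lengths by $|\lambda_i|$. In particular, row $i$ is nonzero whenever $\lambda_i\ne0$.

By the real Jordan form theorem \citep[Section~3.4]{horn2013}, $A$ is similar over $\mathbb R$ to the direct sum of an invertible reduced matrix, which has $b(A)$ diagonal blocks, and nilpotent Jordan blocks $J_\ell(0)$. This direct sum is reduced and has exactly $\rank A$ nonzero rows. Conjugating the samples preserves rank, growth factor and support size, so we may construct distributions in these coordinates.

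\begin{proposition}[Row sampler]\label{prop:rows}
Let $T$ be reduced with $n\ge1$ nonzero rows, and let $c\ge\rho(T)^2$. Put $w_i=|\lambda_i|^2/c$ if $\lambda_i\neq0$ and $w_i=0$ otherwise. Suppose that either
\begin{enumerate}
\item[(a)] $\sum_iw_i<r$, or
\item[(b)] $\sum_iw_i=r$ and every row with $\lambda_i=0$ vanishes.
\end{enumerate}
Then there is an admissible $R$ for $T$ that takes at most $n$ values and satisfies the hypothesis of Lemma~\ref{lem:tri}, with the partition of $T$. In particular, $g(R)\le c$.
\end{proposition}

\begin{proof}
Give each nonzero row a probability $p_i\in(0,1]$ with $p_i\ge w_i$, so that $\sum_ip_i$ is an integer at most $r$. In case (b), take $p_i=w_i$. In case (a), take $p_i=w_i+\theta(1-w_i)$, with $\theta\in(0,1]$ chosen to make the sum $\min\{n,r\}$.

Draw $\xi$ from Lemma~\ref{lem:madow}, and obtain $R$ by multiplying each nonzero row $i$ of $T$ by $\xi_i/p_i$. Then $\E R=T$, and $R$ is block upper triangular with at most $r$ nonzero rows. Zero diagonal blocks stay zero. If $T_{jj}\ne0$ has eigenvalue modulus $|\lambda|$, then, summing over its rows,
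\[
\E\|R_{jj}x\|_2^2=\sum_i\frac{(T_{jj}x)_i^2}{p_i}
\le\frac{c}{|\lambda|^2}\|T_{jj}x\|_2^2=c\|x\|_2^2.\qedhere
\]
\end{proof}

\section{The Optimal Growth Factor}

\subsection{The cost of one eigenvalue}

The row sampler obeys $|\lambda_i|^2\le cp_i$. We now show that every sampler has weights obeying the same inequality. A \emph{random subspace} is one whose orthogonal projection is measurable. By Gram--Schmidt, the range of a random matrix is an example.

\begin{lemma}[Cost of an eigenvalue]\label{lem:cost}
Let $R$ be a random linear map of a real Euclidean space $V$ with $\E\|Rx\|^2\le c\|x\|^2$ for all $x$, and let $L\subseteq V$ be a random subspace containing $RV$. Then there are $p_i\in[0,1]$ such that the eigenvalues of $A=\E R$ satisfy
\[
|\lambda_i|^2\le c\,p_i,\qquad \sum_ip_i=\E\dim L.
\]
If no fixed proper subspace of $V$ contains $L$ almost surely, then every $p_i$ is positive.
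\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $L$. Complexify $V$; the bound on $R$ persists, by separating real and imaginary parts. Schur triangularization gives an orthonormal basis with $\langle Au_i,u_i\rangle=\lambda_i$. Put $p_i=\E\|\Pi u_i\|^2\in[0,1]$, so that $\sum_ip_i=\E\operatorname{tr}\Pi=\E\dim L$. Since $R=\Pi R$, Cauchy--Schwarz gives
\[
|\lambda_i|^2=\bigl|\E\langle Ru_i,\Pi u_i\rangle\bigr|^2
\le\E\|Ru_i\|^2\;\E\|\Pi u_i\|^2\le c\,p_i.
\]
If $p_i=0$, then $L$ is almost surely orthogonal to the real and imaginary parts of $u_i$, one of which is nonzero.
\end{proof}

Now let $R$ be any random linear map of $V$, with mean $A$. For $c>g(R)$, apply Lemma~\ref{lem:cost} with $L=RV$ in the norm $\sqrt Q$ of Lemma~\ref{lem:form}. Letting $c\downarrow g(R)$ yields
\begin{equation}\label{eq:lower}
\rho(A)^2\le g(R),\qquad \cE(A)\le g(R)\,\E\rank R.
\end{equation}

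\subsection{The formula and the stability threshold}

\begin{theorem}[Optimal growth; \citealp{liu2026}]\label{thm:value}
For all $A\in\mathbb R^{d\times d}$ and integers $1\le r\le d$,
\[
q_r(A)=\max\bigl\{\rho(A)^2,\ \cE(A)/r\bigr\}.
\]
For each $c>q_r(A)$ there are an admissible $R$ taking at most $\max\{1,\rank A\}$ values and a matrix $P\succ0$ such that $\E[R^\top PR]\preceq cP$. With $\kappa_2(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$, the iterates from any deterministic $x_0$ then satisfy
\[
\E\|x_k\|_2^2\le\kappa_2(P)\,c^k\|x_0\|_2^2.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:lower}, $q_r(A)\ge q$. If $A=0$, take $R=0$ and $P=I$. Otherwise let $q<c'<c$. Since $\cE(A)/c'<r$, Proposition~\ref{prop:rows}(a), applied to the real Jordan form, gives an admissible $R$ with at most $\rank A$ values and $g(R)\le c'$. Hence $q_r(A)=q$. Lemma~\ref{lem:form} supplies $Q(x)=x^\top Px$ with $\E[R^\top PR]\preceq cP$. By independence, $\E Q(x_k)\le c^kQ(x_0)$, and comparing $Q$ with $\|\cdot\|_2^2$ gives the last bound.
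\end{proof}

Mean-square exponential stability means $g(R)<1$. It is therefore achievable exactly when $\rho(A)<1$ and $\cE(A)<r$.

\section{Existence of an Optimal Distribution}

\subsection{Long zero chains cost extra rank}\label{sec:strict}

The obstruction to attainment is that a long Jordan chain at zero makes the second inequality in \eqref{eq:lower} strict.

\begin{proposition}[Strict inequality]\label{prop:strict}
Let $R$ be a random linear map of $V$ with mean $A$, and suppose $g(R)\le c$ with $c>0$. If $\nu_0(A)>b(A)+1$, then $\cE(A)<c\,\E\rank R$.
\end{proposition}

\begin{proof}
We use induction on $\dim V$; the statement is vacuous for $\dim V\le1$. Let $W$ be a fixed subspace of least dimension containing $RV$ almost surely. It is almost surely invariant, and it is nonzero because $A\ne0$.

Apply Lemma~\ref{lem:form} to $R|_W$ with the constants $c+1/n$, scale the resulting forms to have trace one, and pass to a convergent subsequence. The limit is a nonzero positive semidefinite form $Q$ on $W$ with
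\[
\E Q(Rx)\le c\,Q(x)\qquad(x\in W).
\]
Let $K\subsetneq W$ be its kernel. Applying this inequality to a basis of $K$ shows that $RK\subseteq K$ almost surely. Thus $R$ induces a map $\bar R$ of $W/K$, with mean $\bar A$, that satisfies the hypothesis of Lemma~\ref{lem:cost} in the norm $\sqrt Q$.

Let $L$ be the image of $RV$ in $W/K$. It contains the range of $\bar R$. By the minimality of $W$, no fixed proper subspace of $W/K$ contains $L$ almost surely. Also, almost surely,
\[
\rank R=\dim(RV\cap K)+\dim L\ \ge\ \rank(R|_K)+\dim L.
\]
Along $K\subset W\subseteq V$, the map $A$ is block triangular with diagonal blocks $A|_K$, $\bar A$ and $0$, so $\cE(A)=\cE(A|_K)+\cE(\bar A)$ and $b(A)=b(A|_K)+b(\bar A)$. By \eqref{eq:lower} and Lemma~\ref{lem:cost},
\begin{equation}\label{eq:two}
\cE(A|_K)\le c\,\E\rank(R|_K),\qquad \cE(\bar A)\le c\,\E\dim L.
\end{equation}
It suffices to show that one of these two inequalities is strict.

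If $\bar A$ is singular, its zero eigenvalue has a weight $p_i>0$ in Lemma~\ref{lem:cost}. Hence the second inequality is strict.

If $\bar A$ is invertible, then $b(\bar A)\ge1$. Take a Jordan chain $x,Ax,\dots,A^{\nu-1}x$ at zero of length $\nu=\nu_0(A)$. The vector $Ax$ lies in $W$ and is killed by a power of $A$, so its class in $W/K$ vanishes. The chain from $Ax$ onward therefore lies in $K$, and
\[
\nu_0(A|_K)\ge\nu_0(A)-1>b(A)\ge b(A|_K)+1.
\]
By induction, the first inequality in \eqref{eq:two} is strict.
\end{proof}

\subsection{The criterion}

\begin{theorem}[Attainment; \citealp{liu2026}]\label{thm:attain}
Let $A\in\mathbb R^{d\times d}$ and let $1\le r\le d$ be an integer.
\begin{enumerate}
\item If $\rho(A)=0$ or $\rho(A)^2>\cE(A)/r$, then $q_r(A)$ is attained.
\item If $\cE(A)/r\ge\rho(A)^2>0$, then $q_r(A)$ is attained if and only if $\nu_0(A)\le b(A)+1$.
\end{enumerate}
Whenever it is attained, some optimal distribution has at most $\max\{1,\rank A\}$ support points.
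\end{theorem}

\begin{proof}[Proof of part 1 and of necessity in part 2]
In part 1, take $R=0$ if $A=0$. Otherwise apply Proposition~\ref{prop:rows}(a) to the real Jordan form with $c=q$. This is allowed because $\sum_iw_i$ is either $0$ or $\cE(A)/\rho(A)^2<r$.

In part 2, $\cE(A)=qr$ and $q>0$. If $\nu_0(A)>b(A)+1$ and an admissible $R$ had $g(R)=q$, then Proposition~\ref{prop:strict} would give $\cE(A)<qr$.
\end{proof}

\subsection{Inserting short zero chains}

\begin{proof}[Proof of sufficiency in part 2]
Let $C_1,\dots,C_b$ be the nonzero diagonal blocks of the real Jordan form, in order, where $b=b(A)\geq1$. Call the ones in its nilpotent blocks \emph{links}. Each nilpotent block has size at most $b+1$. Permute the coordinates by moving the $j$th coordinate of every nilpotent block to the gap just before $C_j$, or after $C_b$ if $j=b+1$. Each moved coordinate is a $1\times1$ zero diagonal block, and the matrix is still reduced. Every link now occupies a position $(i,k)$ such that some $C_j$ comes after coordinate $i$ and before coordinate $k$.

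Erase the links. Since $\cE(A)/q=r$, Proposition~\ref{prop:rows}(b) applies to the remaining matrix with $c=q$. We modify the resulting distribution so as to restore the links one at a time, without changing the distribution of the rank or of any diagonal block.

Consider a link $(i,k)$ and a block $C_j$ between $i$ and $k$. The corresponding block of the samples has mean $C_j\ne0$. So some support point $M$, of probability $\pi>0$, has an entry $M_{st}\ne0$ in that block. Put $\tau=1/(\pi M_{st})$ and
\begin{equation}\label{eq:split}
M_\pm:=(I\pm e_ie_s^\top)\,M\,(I\pm\tau e_te_k^\top),
\qquad\text{so that}\qquad
\frac{M_++M_-}{2}=M+\frac1\pi\,e_ie_k^\top.
\end{equation}
Replace $M$ by $M_+$ and $M_-$, each with probability $\pi/2$. This adds exactly the link $e_ie_k^\top$ to the mean. The two outer factors in $M_\pm$ are block upper triangular with identity diagonal blocks. Hence $M_\pm$ are block upper triangular, with the same rank and the same diagonal blocks as $M$.

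When all links are restored, the distribution is admissible, and Lemma~\ref{lem:tri} still gives $g(R)\le q$. It has at most one support point for each nonzero eigenvalue, counted with multiplicity, and one for each link. These numbers add up to $\rank A$.
\end{proof}

\subsection{Illustration: a conjugate pair carrying one link}

Let $r=1$ and $A=\diag(C,J_2(0))$ with $C=\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$, one of the examples of \citet{liu2026}. Here $q=4$. After the permutation, $C$ occupies coordinates $2,3$ and the link is at $(1,4)$. The row sampler takes the values $2e_2(e_2-e_3)^\top$ and $2e_3(e_2+e_3)^\top$ with equal probability. Splitting the first at $s=t=2$ gives
\[
R=\begin{cases}
2(e_2+e_1)(e_2-e_3+e_4)^\top&\text{with probability }1/4,\\
2(e_2-e_1)(e_2-e_3-e_4)^\top&\text{with probability }1/4,\\
2e_3(e_2+e_3)^\top&\text{with probability }1/2.
\end{cases}
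\]
Write these samples as $2uv^\top$. Every $v$ has inner product $\pm1$ with every $u$, so a product of $k$ samples has the form $\pm2^kuv^\top$. This confirms $g(R)=4$ directly, with $\rank A=3$ support points.

\section{Conclusion and Discussion}

The inequality $|\lambda_i|^2\le cp_i$ accounts for both theorems. Read as a constraint, it gives the lower bound, and the weight it wastes on a zero eigenvalue drives the obstruction to attainment. Read as a prescription, it gives the row probabilities of an optimal sampler.

The proof is short partly because it never asks which distribution is best in a prescribed metric. That question, which \citet{liu2026} solves, matters for conditioning and finite-time bounds, and we do not address those. Our support bound is exact for $r=1$, while one support point suffices for $r\ge\rank A$. We leave open the least support of an optimal distribution for intermediate ranks.

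\appendix
\section{Proofs of the standard tools}\label{app}

Write $\Phi_0=I$, $\Phi_k=R_{k-1}\cdots R_0$ and $a_k=\sup_{\|x\|=1}\E\|\Phi_kx\|^2$. Conditioning on the first $l$ samples gives $a_{k+l}\le a_ka_l$. By Fekete's lemma the limit $g(R)=\lim_ka_k^{1/k}$ exists, and $g(R)\le a_1=\|\E[R^\top R]\|_2$.

\begin{proof}[Proof of Lemma~\ref{lem:form}]
The series $Q(x)=\sum_{k\ge0}c^{-k}\,\E\|\Phi_kx\|^2$ converges by the root test and defines a quadratic form with $Q(x)\ge\|x\|^2$. By independence,
\[
\E Q(Rx)=\sum_{k\ge0}c^{-k}\,\E\|\Phi_{k+1}x\|^2=c\bigl(Q(x)-\|x\|^2\bigr)\le c\,Q(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Let $S=\diag(\varepsilon I,\varepsilon^2I,\dots)$ conform to the partition, and put $R_\varepsilon=S^{-1}RS$. Its $(i,j)$ block is $\varepsilon^{j-i}R_{ij}$. As $\varepsilon\downarrow0$,
\[
g(R)=g(R_\varepsilon)\le\bigl\|\E[R_\varepsilon^\top R_\varepsilon]\bigr\|_2
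\longrightarrow\max_j\bigl\|\E[R_{jj}^\top R_{jj}]\bigr\|_2\le c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:madow}]
Let $t_i=p_1+\dots+p_i$, let $U$ be uniform on $[0,1)$, and put $\xi_i=\lfloor t_i+U\rfloor-\lfloor t_{i-1}+U\rfloor\in\{0,1\}$. Since $\E\lfloor t+U\rfloor=t$, we have $\E\xi_i=p_i$. Since $t_0=0$ and $t_n=m$ are integers, the floors with $i=0,n$ are constant and the $\xi_i$ telescope to $m$. Each of the other $n-1$ floors jumps at most once as $U$ increases, so $\xi$ takes at most $n$ values.
\end{proof}

\end{document}
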